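# Learning Hereditary Classes of Hypergraphs From Shortest Path Queries: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hereditary classes of connected hypergraphs can be learned with subquadratically many shortest path (SP) queries. A class is hereditary if it is closed under relabeling and under taking connected induced sub-hypergraphs. Learning means recovering all distances, which identifies the target whenever SP queries can identify it at all.

We exhibit eight families of obstructions, none of which can be omitted. A hereditary class that contains one of these families in its entirety requires $\Omega(n^2)$ queries on $n$ vertices, even for randomized learners. Every other hereditary class can be learned adaptively with $O(n^{4/3+\varepsilon})$ expected queries, for every $\varepsilon>0$. For hereditary classes of hypertrees, five families suffice and the gap is sharp: either $\Omega(n^2)$ queries are necessary, or $O(n\log n)$ deterministic queries suffice. The constants in the upper bounds depend on the class.

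**Keywords:** Hypergraph, Hypertree, Shortest path query, Hereditary class, Dichotomy

## 1. Introduction

A hypergraph records which groups of objects interact. Often the groups cannot be observed directly, while the distance between two objects can be measured. This leads to the problem of learning a hidden hypergraph from shortest path (SP) queries, each of which returns the distance between two chosen vertices. Asking for all pairs reveals everything that such queries can reveal. The first question about any class of targets is therefore whether $o(n^2)$ queries suffice.

For graphs, the problem goes back to the reconstruction of evolutionary trees (Hein, 1989). Quadratically many queries are needed already for trees of constant depth (Reyzin and Srivastava, 2007), and for stars with one additional edge (Kannan et al., 2018). Because of these examples, most algorithms assume bounded degree. Under that assumption, Kannan et al. (2018) use $\tilde O(n^{3/2})$ expected queries, which Buraczewski and Gawrychowski (2026) improved to $n^{4/3+o(1)}$. If long induced cycles are also excluded, or more generally if the treelength is bounded, then $O(n\log n)$ queries suffice (Bastide and Groenland, 2025; Kaudan and Nayyeri, 2026).

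For hypergraphs, a bound on the number of neighbors is too restrictive, since it rules out large edges. Fallat et al. (2024) initiated the study of this setting. They showed that hyperstars, and even hyperpaths with two edges, can require $\Omega(n^2)$ queries, and they gave efficient learners for several classes of hypertrees. Fallat et al. (2025) obtained the optimal bound $O(n\Delta\log_\Delta m)$ for *orderly* hypertrees of diameter at least three with $m$ edges and edge degree $\Delta$. They also found a hard class of hypertrees that are not orderly. These results place individual classes on one side of the quadratic barrier or the other. They leave open what causes hardness in general.

We answer this question for all *hereditary* classes, that is, classes closed under relabeling and under deleting vertices, as long as the result is connected.[^1] No assumption is made on edge sizes, degrees, intersection patterns or cycles.

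There turn out to be exactly eight causes of hardness. Three correspond to the known examples of the two-edge hyperpath, the star with an additional edge, and the shallow tree. The other five are equally simple, and the lower bounds are easy (Theorem 3). Our main result is that the list is complete: a hereditary class that omits some member of each of the eight families can be learned with $O(n^{4/3+\varepsilon})$ expected queries (Theorem 12). Thus any hereditary class that can be learned with $o(n^2)$ queries can be learned with the exponent that Buraczewski and Gawrychowski obtained for bounded degree. To the best of our knowledge, no such classification was known even for ordinary graphs.

For hereditary classes of hypertrees, under any of the usual definitions, only five of the obstructions can occur. If these are avoided, then $O(n\log n)$ deterministic queries suffice (Corollary 8), which is optimal in general.

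The upper bounds rest on two facts. A Ramsey argument shows that, without obstructions, each neighborhood consists of boundedly many classes of twins. This alone is not enough, since five of the eight hard families have the same property. The key step is a procedure that learns neighborhoods by comparing vertices with a few representatives. We show that any mistake it makes would exhibit an obstruction. We then combine this procedure with decomposition techniques developed for graphs of bounded degree.

[^1]: Classes defined by a lower bound on the diameter are not hereditary, so our results complement the algorithms of Fallat et al. (2024, 2025) for such classes and do not subsume them. Some closure assumption is necessary for a gap theorem, see Remark 9.

## 2. Preliminaries

A *hypergraph* $H=(V,E)$ has $n$ vertices and $m$ edges. Edges are subsets of $V$, none contained in another. The *primal graph* $G(H)$ has vertex set $V$, and two vertices are adjacent in it if some edge contains both. Distances $d(u,v)$ in $H$ are those in $G(H)$, and all targets are connected. We write $N(v)$ for the set of neighbors of $v$, and $N_r(v)$ for the set of vertices at distance at most $r$ from $v$. For $S\subseteq V$, let $d(v,S)=\min_{s\in S}d(v,s)$, with $d(v,\emptyset)=\infty$.

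For $U\subseteq V$, the *induced sub-hypergraph* $H[U]$ has as its edges the maximal sets of the form $e\cap U$ with $e\in E$. Its primal graph is the subgraph of $G(H)$ induced by $U$.

**Definition 1** *A class $\mathcal H$ of connected hypergraphs is* hereditary *if it is closed under relabeling of vertices, and $H[U]\in\mathcal H$ whenever $H\in\mathcal H$ and $H[U]$ is connected. We say that $\mathcal H$* realizes *a graph $F$ if $F=G(H)$ for some $H\in\mathcal H$.*

A vertex set is *homogeneous* if it is a clique or an independent set. Vertices $u,v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This says that exchanging $u$ and $v$ is an automorphism, so it is an equivalence relation. Twins are at distance at most 2 from each other and have equal distances to every third vertex.

The *twin degree* of a graph is the least $D$ such that every set $N_1(v)$ meets at most $D$ twin classes. If $u$ and $v$ are twins, then $N_1(u)$ and $N_1(v)$ meet the same twin classes. By induction on $r$,

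$$N_r(v)\text{ meets at most }D^r\text{ twin classes.}\tag{1}$$

### 2.1. Learning From SP Queries

A learner for $\mathcal H$ is given the vertex set of a target $H\in\mathcal H$. It adaptively asks for distances $d(u,v)$ and must output $G(H)$, or equivalently all distances. Hypergraphs with the same primal graph give the same answers to all queries. Hence this task coincides with identifying $H$ for every class in which identification is possible. Examples are classes of ordinary graphs, and classes in which the edges are the maximal cliques of the primal graph, such as the hypertrees of Fallat et al. (2024).

We assume that no query is repeated. Our randomized learners always give the correct output, and we bound their expected number of queries on every target. The notation $\tilde O$ hides polylogarithmic factors.

## 3. Learning classes with obstructions

We begin with the hard side of the dichotomy.

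**Definition 2** *For $t\ge2$, let $A=\{a_1,\dots,a_t\}$ and $B=\{b_1,\dots,b_t\}$. The* obstructions *$F_1(t),\dots,F_8(t)$ are the graphs in Table 1. A graph is* $t$-free *if it contains none of these eight graphs as an induced subgraph.*

Table 1: The eight obstructions. There are no adjacencies other than those listed.

| | $A$ | $B$ | Adjacent pairs between $A$ and $B$ | Further vertices |
|---|---|---|---|---|
| $F_1$ | clique | clique | all except $a_1b_1$ | none |
| $F_2$ | independent | independent | only $a_1b_1$ | $x$, adjacent to all of $A\cup B$ |
| $F_3$ | clique | clique | only $a_1b_1$ | $x$, adjacent to all of $A\cup B$ |
| $F_4$ | independent | independent | $a_1b_1,\dots,a_tb_t$ | $x$, adjacent to all of $A$ |
| $F_5$ | clique | independent | $a_1b_1,\dots,a_tb_t$ | none |
| $F_6$ | clique | clique | $a_1b_1,\dots,a_tb_t$ | none |
| $F_7$ | independent | independent | all except $a_1b_1$ | none |
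| $F_8$ | independent | independent | only $a_1b_1$ | $x$, adjacent to all of $A$; $y$, adjacent to $x$ and all of $B$ |

Taking maximal cliques as edges, $F_1$ is a hyperpath with two edges, $F_2$ is a hyperstar, and $F_3$ consists of three edges through a common vertex. Further, $F_4$ is a tree of depth two, and $F_5$ is one large edge with a pendant edge at each vertex. The last three obstructions contain induced 4-cycles. Each $F_i(t)$ is connected and is an induced subgraph of $F_i(t+1)$.

**Theorem 3** *Let $\mathcal H$ be hereditary, and suppose that for some $i$ it realizes $F_i(t)$ for all $t$. Then, for $n\ge20$, every learner that succeeds with probability at least $2/3$ on each target in $\mathcal H$ needs at least $(n-4)^2/30$ SP queries in the worst case.*

**Proof** Choose $t$ such that either $F_i(t)$ or $F_i(t)-b_t$ has $n$ vertices, and call that graph $F$. It is connected, so $\mathcal H$ realizes all its relabelings. Let $s=t-1$, so that $s\ge(n-4)/2\ge8$. Permute the labels of $a_1,\dots,a_s$ uniformly at random, and independently those of $b_1,\dots,b_s$. By averaging, it suffices to consider a deterministic learner that asks at most $q$ queries and succeeds with probability at least $2/3$ on this distribution.

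For $i\in\{4,5,6\}$, call the pairs $a_jb_j$ with $j\le s$ *special*. For the other values of $i$, only $a_1b_1$ is special. By Table 1, the answer to any given query depends only on whether the queried pair is special. Indeed, apart from the fixed pair $a_tb_t$, all non-special pairs between $A$ and $B$ have distance $1,2,2,3,2,2,1,3$ for $i=1,\dots,8$, respectively. Distances within $A$, within $B$, and to $x$ and $y$ are unaffected by the permutations.

With one special pair, there are $s^2$ equally likely graphs and at most $q+1$ answer sequences. Hence $q\ge\frac23s^2-1\ge s^2/e^2$.

With $s$ special pairs, there are $s!$ equally likely graphs. Put $q'=\max\{q,s\}$. There are at most $\sum_{j\le s}\binom{q'}{j}\le(eq'/s)^s$ answer sequences. Since $\frac23s!\ge(s/e)^s$, we get $q'\ge s^2/e^2>s$, and so $q\ge s^2/e^2$.

In both cases $q\ge(n-4)^2/(4e^2)\ge(n-4)^2/30$. ■

By Markov's inequality, a learner that is always correct also needs $\Omega(n^2)$ queries in expectation.

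## 4. Learning neighborhoods

Throughout this section, $G$ is a connected $t$-free graph. We first collect the configurations from which we will extract obstructions.

**Lemma 4** *Let $A,B$ be disjoint homogeneous sets in $G$ with at least $2t$ vertices each, and let $a\in A$, $b\in B$. Then none of the following holds.*

1. *The pair $ab$ is the only non-adjacent pair between $A$ and $B$.*
2. *The pair $ab$ is the only adjacent pair between $A$ and $B$, and some $x\notin A\cup B$ is adjacent to all of $A\cup B$.*
3. *The pair $ab$ is the only adjacent pair between $A$ and $B$, both sets are independent, and there are adjacent $x,y\notin A\cup B$ with $N(x)\cap(A\cup B)=A$ and $N(y)\cap(A\cup B)=B$.*

**Proof** Suppose $A$ and $B$ are both cliques or both independent. Keep $t$ vertices of each, including $a$ and $b$. Then statement 1 yields $F_1(t)$ or $F_7(t)$, statement 2 yields $F_3(t)$ or $F_2(t)$, and statement 3 yields $F_8(t)$.

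Otherwise we may assume that $A$ is a clique and $B$ is independent. Under statement 1, any $2t-2$ vertices of $A\setminus\{a\}$ and two vertices of $B$ induce $F_1(t)$. Under statement 2, the vertex $x$, two vertices of $A\setminus\{a\}$ and $2t-2$ vertices of $B$ induce $F_2(t)$. ■

The next proof uses the standard argument that a 0/1 matrix with many distinct rows contains a large identity, complemented identity, or triangular submatrix (see Ding et al., 1996).

**Lemma 5** *The twin degree of $G$ is at most a constant $D=D(t)$.*

**Proof** Suppose $N(v)$ contains a set $Y_1$ of pairwise non-twins that is sufficiently large in terms of $t$. By Ramsey's theorem we may assume that $Y_1$ is homogeneous. Then, for any two vertices of $Y_1$, some vertex outside $Y_1$ is adjacent to exactly one of them.

Given $Y_i\subseteq Y_1$ with $|Y_i|\ge2$, choose $b_i\notin Y_1$ that has both a neighbor and a non-neighbor in $Y_i$. This splits $Y_i$ into two nonempty sets. Let $Y_{i+1}$ be a largest one, and choose $a_i$ from the other. This can be repeated at least $\lfloor\log_2|Y_1|\rfloor$ times. The chosen vertices are distinct and different from $v$. For $j>i$, the vertex $b_i$ is adjacent to exactly one of $a_i$ and $a_j$.

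By the pigeonhole principle and Ramsey's theorem, we can pass to a subsequence of length $4t$ in which the $b_i$ form a homogeneous set, and in which each of the following statements holds either always or never:

- $v$ is adjacent to $b_i$;
- $a_i$ is adjacent to $b_i$;
- $a_i$ is adjacent to $b_j$, where $i<j$.

If $a_i$ is never adjacent to $b_i$, then $a_j$ is adjacent to $b_i$ for all $j>i$. So there is exactly one non-adjacent pair between $\{a_{2t},\dots,a_{4t-1}\}$ and $\{b_1,\dots,b_{2t}\}$, contrary to Lemma 4.

If $a_i$ is adjacent to $b_j$ for all $i\le j$, then $a_{2t+1}b_{2t}$ is the only non-adjacent pair between $\{a_1,\dots,a_{2t-1},a_{2t+1}\}$ and $\{b_{2t},\dots,b_{4t-1}\}$. This again contradicts Lemma 4.

In the remaining case, $a_i$ is adjacent to $b_j$ exactly when $i=j$. If at least one of the two sides is a clique, we obtain $F_5(t)$ or $F_6(t)$. So let both sides be independent. If $v$ is adjacent to no $b_i$, we obtain $F_4(t)$. Otherwise $v,b_1,a_1,\dots,a_{2t-1}$ induce $F_2(t)$. ■

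We now turn to the central procedure. It compares vertices with representatives, as does the partition learner of Reyzin and Srivastava (2007) that Fallat et al. (2024) apply to hyperstars. The difference is that a vertex is left alone only when *many* representatives behave like it.

Let $R\subseteq X\subseteq V$. We say that $w\in R$ *mimics* $v\in X\setminus R$ if

$$d(v,w)\le2\qquad\text{and}\qquad d(v,z)=d(w,z)\ \text{ for all }z\in R\setminus\{w\}.$$

**Algorithm 1** *The input is a set $X\subseteq V$. Start with the set of representatives $R=\emptyset$.*

1. *While some $v\in X\setminus R$ has fewer than $4t$ mimics, add $v$ to $R$ and query its distance to every vertex of $X$.*
2. *Report all pairs between $R$ and $X$ that have distance 1.*
3. *For each pair of distinct $a,b\in X\setminus R$, choose disjoint sets $A'$ and $B'$ of $2t$ mimics of $a$ and of $b$, respectively. Report $ab$ if all pairs between $A'$ and $B'$ are adjacent.*

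**Theorem 6** *Let $G$ be connected and $t$-free, and let $X$ meet at most $\kappa$ twin classes of $G$. Then Algorithm 1 asks at most $4t\kappa|X|$ SP queries. Every pair it reports is adjacent in $G$. Moreover, it reports every adjacent pair $ab$ for which $N_3(a)\subseteq X$.*

**Proof** Every twin of $v$ in $R$ mimics $v$. Thus $R$ receives at most $4t$ vertices from each twin class. Only Step 1 asks queries, so the bound follows.

Step 2 treats all pairs that meet $R$ correctly. Consider $a,b,A',B'$ as in Step 3, and put $A=A'\cup\{a\}$ and $B=B'\cup\{b\}$. We make four observations.

(i) For distinct $a',a''\in A'$ we have $d(a,a')=d(a'',a')=d(a,a'')$. So all distances within $A$ are equal, and their value is 1 or 2. In particular, $A$ is homogeneous. The same holds for $B$.

(ii) For $a'\in A'$ and $b'\in B'$ we have $d(a,b')=d(a',b')=d(a',b)$. This value depends on neither $a'$ nor $b'$. Hence all pairs between $A$ and $B$, except possibly $ab$, have a common distance $\delta$. The algorithm reports $ab$ exactly when $\delta=1$.

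(iii) A representative outside $A'$ has the same distance to all vertices of $A$. The same holds for $B'$ and $B$.

(iv) For $u\in X$ and $z,z'\in R\setminus\{u\}$, some representative has the same distances to $z$ and $z'$ as $u$ has. Take $u$ itself if $u\in R$, and otherwise a mimic of $u$ different from $z$ and $z'$.

If $\delta=1$, then $a$ and $b$ are adjacent, since statement 1 of Lemma 4 cannot hold. So all reported pairs are adjacent.

Now suppose that $a$ and $b$ are adjacent and $N_3(a)\subseteq X$, but $\delta\ge2$. Fix $a'\in A'$ and $b'\in B'$. Then $\delta=d(a,b')\le1+d(b,b')\le3$. Also $N(a')\subseteq N_3(a)\subseteq X$.

Let $\delta=2$. Then $a'$ and $b'$ have a common neighbor, which lies in $X$. By (iv), they have a common neighbor $x\in R$. By (ii), $x\notin A'\cup B'$, and by (iii), $x$ is adjacent to all of $A\cup B$. This is statement 2 of Lemma 4, a contradiction.

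Let $\delta=3$. Then $d(b,b')=2$, and symmetrically $d(a,a')=2$, so $A$ and $B$ are independent. Apply (iv) to the neighbor of $a'$ on a shortest path to $b'$. This gives $x\in R$ with $d(x,a')=1$ and $d(x,b')=2$. By (ii), $x\notin A'\cup B'$, and by (iii), $N(x)\cap(A\cup B)=A$.

A common neighbor of $x$ and $b'$ therefore lies in $N_2(a)\subseteq X$. By (iv), some $y\in R$ is adjacent to both $x$ and $b'$. The triangle inequality gives $d(y,a')=2$. As before, $y\notin A'\cup B'$ and $N(y)\cap(A\cup B)=B$. This is statement 3 of Lemma 4, a contradiction. ■

The inequality $\delta\le3$ explains why the list of obstructions ends with $F_8$. An extra edge between two large twin classes that are farther apart shortens distances to the representatives, and so it cannot stay hidden.

By Lemma 5 and (1), for fixed $t$ and $r$, Algorithm 1 asks only $O(|X|)$ queries whenever $X\subseteq N_r(v)$ for some $v$. It remains to find suitable sets $X$.

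## 5. Learning hypertrees

We treat a somewhat more general case than hypertrees. A graph has *treelength* at most $\lambda$ if it has a tree decomposition in which any two vertices of a bag are at distance at most $\lambda$ in the graph. Chordal graphs have treelength at most 1.

Fix a root $r$, and let the *layer* $L_g$ consist of the vertices at distance $g$ from $r$. A *part* of layer $g$ is the intersection of $L_g$ with a connected component of $G[L_g\cup L_{g+1}\cup\cdots]$. We call this part an *ancestor* of every vertex in that component. Inclusion of the components arranges the parts in a rooted tree, the *layering tree* (Chepoi and Dragan, 2000). Dourisboure and Gavoille (2007, Theorem 8) proved that, in a graph of treelength at most $\lambda$, any two vertices of a part are at distance at most $3\lambda$.

Our learner follows the layer-by-layer search of Bastide and Groenland (2025) and Kaudan and Nayyeri (2026). In our setting, parts can be arbitrarily large and can have arbitrarily many children, and Algorithm 1 takes the place of exhaustive search.

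**Theorem 7** *Fix $t\ge2$ and $\lambda\ge1$. The hypergraphs whose primal graphs are $t$-free and have treelength at most $\lambda$ can be learned deterministically with $O(n\log(1+\min\{m,n\}))$ SP queries.*

**Proof** Let $G$ be the primal graph and $\ell=3\lambda$. We first recall an observation of Kaudan and Nayyeri: the parts of layer $g$ are determined by $G[L_g\cup\dots\cup L_{g+\ell}]$. To see this, take a path between two vertices of $L_g$ that avoids earlier layers, and let $\mu=\lfloor\ell/2\rfloor$. Each excursion of the path beyond layer $g+\mu$ starts and ends in one part of that layer. Replace it by a shortest path. This has length at most $\ell$, and so it stays within layers $g,\dots,g+2\mu$.

The learner finds the layers with $n-1$ queries and runs Algorithm 1 on $N_{\ell+4}(r)$. This costs $O(n)$ queries and reveals the neighborhoods of all vertices in layers $0,\dots,\ell+1$.

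Now let $j\ge\ell+2$, and suppose the neighborhoods of all vertices in layers before $j$ are known. Put $h=j-\ell-1\le j-4$. Call a part *inner* if it has a child in the layering tree. The learner knows the tree $\Gamma$ formed by the inner parts of layers $0,\dots,h$. It also knows which vertices in these layers are twins.

The tree $\Gamma$ has at most $\min\{m,n\}$ nodes. Indeed, for each inner part, some edge of the hypergraph meets both this part and the next layer, and no edge does so for two parts.

The tree $\Gamma$ also has bounded degree. In each inner child of a part $P$, choose a vertex that has a neighbor in the next layer. No two chosen vertices are twins, since they would then share such a neighbor and lie in the same part. All of them are within distance $\ell+1$ of any fixed vertex of $P$. By (1), $P$ has at most $D^{\ell+1}$ inner children.

Let $u\in L_i$ with $i>h$. A part $P$ of layer $g\le h$ is an ancestor of $u$ if and only if $d(u,w)=i-g$ for some $w\in P$. It suffices to try one $w$ from each twin class meeting $P$, so this test costs at most $D^\ell$ queries.

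The ancestor of $u$ in layer $h$ is a node of $\Gamma$. Testing the child endpoint of an edge of $\Gamma$ tells us on which side of the edge this node lies. Every tree of bounded degree with at least two nodes has an edge with a constant fraction of the nodes on each side. Hence the ancestor can be found with $O(\log(1+\min\{m,n\}))$ queries.

The learner does this for all $u\in L_{j-3}\cup\dots\cup L_{j+3}$. For each part $P$ of layer $h$, let $X_P$ be the set of these vertices that have ancestor $P$. The set $X_P$ lies within distance $2\ell+4$ of any vertex of $P$, so running Algorithm 1 on it costs $O(|X_P|)$ queries. For $a\in L_j$, the set $N_3(a)$ is connected and lies in layers $j-3,\dots,j+3$. It is therefore contained in a single $X_P$. By Theorem 6, the learner obtains the neighborhoods of all vertices of $L_j$.

Each vertex takes part in at most seven of these stages, which proves the bound. ■

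Call a hereditary class *acyclic* if no ordinary cycle of length at least four is a member of it. This covers every hereditary class of hypertrees in the sense of Fallat et al. (2024) or Fallat et al. (2025). It also covers every hereditary class of Berge-, $\gamma$-, $\beta$- or $\alpha$-acyclic hypergraphs (Fagin, 1983).

**Corollary 8** *Let $\mathcal H$ be an acyclic hereditary class. If for some $i\le5$ it realizes $F_i(t)$ for all $t$, then learning $\mathcal H$ requires $\Omega(n^2)$ SP queries, even with randomization. Otherwise, $O(n\log n)$ deterministic SP queries suffice.*

**Proof** The first statement is Theorem 3. If $U$ induced a chordless cycle of length at least four in $G(H)$ for some $H\in\mathcal H$, then $H[U]\in\mathcal H$ would be an ordinary cycle. So all primal graphs are chordal. They have treelength at most 1 and contain none of $F_6,F_7,F_8$.

Suppose that for each $i\le5$ some $F_i(t_i)$ is not realized. By heredity, all primal graphs are then $t$-free for $t=\max_it_i$, and Theorem 7 applies. ■

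**Remark 9** *The bound $O(n\log n)$ cannot be improved in general. Trees of maximum degree three form a hereditary class that requires $\Omega(n\log n)$ queries (Bastide and Groenland, 2025).*

*Nor can heredity be dropped. For $1<\eta<2$, consider the trees of order $n$ obtained by attaching a path to the vertex $x$ of $F_4(\lfloor n^{\eta/2}\rfloor)$. The counting argument of Theorem 3 gives a lower bound of $\Omega(n^\eta)$. For a matching upper bound, find the free end of the path and its layers with $O(n)$ queries, and then query all pairs between the last two layers.*

## 6. Learning arbitrary hereditary classes

Without a tree structure, we use recursive Voronoi decompositions. The selection of centers is due to Thorup and Zwick (2001), and Kannan et al. (2018) adapted it to SP queries. From Buraczewski and Gawrychowski (2026) we take the idea of choosing centers first from a random sample, and then from the few problematic vertices that can be reached from them.

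Those algorithms assume bounded degree, and a large twin class prevents their cells from becoming small. We use Algorithm 1 to remove the vertices near the centers from the recursion.

**Theorem 10** *Fix $t\ge2$ and $\varepsilon>0$. The hypergraphs whose primal graphs are $t$-free can be learned, without error, with $O(n^{4/3+\varepsilon})$ expected SP queries.*

**Proof** Fix an integer $k>2/\varepsilon$ and let $p=n^{2/(3k)}$. Define constants $\rho_k=3$ and $\rho_j=2\rho_{j+1}+4$ for $0\le j<k$. All asymptotic notation may depend on $t$ and $k$.

A *cell of level $j$* is a pair $(K,X)$ of vertex sets with $K\ne\emptyset$ and $N_{\rho_j}(v)\subseteq X$ for all $v\in K$. We call $K$ its *core*. A vertex $v$ is *settled at level $j$* if the learner knows $N(a)$ for all $a\in N_{\rho_j-3}(v)$. It is then settled at all later levels as well.

For $j=0,\dots,k$, the learner constructs cells of level $j$ with disjoint cores, such that every vertex lies in a core or is settled at level $j$. There will be $\tilde O(p^j)$ cells, and with high probability each will satisfy $|X|=O(n/p^j)$. Level 0 consists of the cell $(V,V)$. At level $k$, the learner queries all pairs in $K\times X$ for every cell, and then knows all neighborhoods.

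We describe how a cell $(K,X)$ of level $j<k$ is refined. All cells of level $j$ remain available during this process. Write $\rho=\rho_{j+1}$ and $c=2\rho+1=\rho_j-3$.

*Clusters.* For $S\subseteq V$ and $w\in V$, define the cluster

$$C_S(w)=\{v\in X\;:\;d(v,w)<d(v,S)\text{ and }d(v,S)\ge3\}.$$

Clusters can only shrink when $S$ grows. Twins $w,w'$ have the same cluster. Indeed, $d(v,w)=d(v,w')$ unless $v\in\{w,w'\}$, in which case both distances are at most 2.

Let $\sigma=\lceil4p\rceil(\lfloor\log_2n\rfloor+1)$, and let $c_0$ be a sufficiently large absolute constant. The learner draws a list $T$ of $\tau=\lceil c_0p\sigma\ln n\rceil$ independent uniform elements of $X$. Call $w$ *heavy for $S$* if more than $\tau/(2p)$ entries of $T$ lie in $C_S(w)$. We use the following fact.

$(*)$ If all distances between $S\cup Z$ and $T$ are known, then, without further queries, one can add at most $\sigma$ vertices of $Z$ to $S$ so that no vertex of $Z$ is heavy.

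To prove $(*)$, let $Z'$ be the set of currently heavy vertices of $Z$. Add $\lceil4p\rceil$ independent uniform elements of $Z'$ to $S$. For a fixed entry $v$ of $T$, a further uniform element of $Z'$ is strictly closer to $v$ than all added elements with probability at most $1/(4p)$, by symmetry. So the expected total number of entries in the clusters of $Z'$ is at most $\tau|Z'|/(4p)$. Hence some choice leaves at most $|Z'|/2$ heavy vertices in $Z$. Making such a choice at most $\lfloor\log_2n\rfloor+1$ times proves $(*)$.

*Choosing centers.* The learner performs three steps.

1. It draws a list $Z_0$ of $\lceil c_0\sigma n^{2/3}\ln n\rceil$ independent uniform vertices of $V$ and queries $Z_0\times T$. By $(*)$, it obtains $S_0\subseteq Z_0$ with $|S_0|\le\sigma$ for which no vertex of $Z_0$ is heavy. Every vertex is heavy for $\emptyset$, so $S_0\ne\emptyset$.
2. It computes the smallest set $Z_1\supseteq S_0$ with the following property: if $z\in Z_1$ and $w\in N_c(z)$ is heavy for $S_0$, then $w\in Z_1$. It also queries $Z_1\times T$.
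3. By $(*)$, it extends $S_0$ to a set $S\subseteq Z_1$ with $|S|\le2\sigma$ for which no vertex of $Z_1$ is heavy.

Step 2 processes each $z\in Z_1$ once. If $z$ lies in the core of a cell $(K',X')$ of level $j$, then $N_c(z)\subseteq X'$. Querying $X'$ against $z$ and $T$ finds the heavy vertices of $N_c(z)$ with $O(\tau|X'|)$ queries. Otherwise $z$ is settled at level $j$. Since $c=\rho_j-3$, the learner then knows $N_c(z)$ and its partition into twin classes. It tests one vertex from each class, which takes at most $D^c\tau$ queries.

After Step 3,

$$\text{no vertex within distance }c\text{ of }S\text{ is heavy for }S.\tag{2}$$

Such a vertex would also be heavy for $S_0$, and would hence belong to $Z_1$, contrary to Step 3.

*Forming new cells.* The learner queries $S\times X$ and assigns each $v\in K$ to a nearest vertex of $S$. For each $s\in S$, it runs Algorithm 1 on $X\cap N_{4\rho}(s)$, at a cost of $O(|X|)$ queries. If $v\in K$ and $d(v,s)\le3\rho$, then every $a\in N_{\rho-3}(v)$ satisfies

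$$N_3(a)\subseteq N_\rho(v)\subseteq X\cap N_{4\rho}(s).$$

By Theorem 6, such a vertex $v$ is now settled at level $j+1$.

Let $K_s$ consist of the vertices $v\in K$ assigned to $s$ that have $d(v,s)>3\rho$, and let

$$X_s=\{u\in X\;:\;d(u,S)\ge c\text{ and }d(u,s)\le d(u,S)+2\rho\}.$$

For $v\in K_s$ and $u\in N_\rho(v)$, we have $u\in X$ and $d(u,S)\ge2\rho+1=c$. We also have $d(u,s)\le d(v,S)+\rho\le d(u,S)+2\rho$. Thus $(K_s,X_s)$ is a cell of level $j+1$ whenever $K_s\ne\emptyset$. There are at most $2\sigma=\tilde O(p)$ such cells. This shows that the learner is correct for all outcomes of its random choices, and that level $j$ has $\tilde O(p^j)$ cells.

*Counting queries.* Call the refinement of a cell *good* if both of the following hold.

(a) For all $S'$ with $|S'|\le2\sigma$, every $w$ with $|C_{S'}(w)|>|X|/p$ is heavy for $S'$.

(b) For all $S'$ with $|S'|\le\sigma$, if more than $n^{1/3}$ vertices are heavy for $S'$, then $Z_0$ contains one of them.

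By the Chernoff bound and a union bound, (a) fails with probability at most $(n+1)^{2\sigma+1}e^{-\tau/(8p)}$. Given $T$, statement (b) fails with probability at most $(n+1)^\sigma n^{-c_0\sigma}$. For large $c_0$, the sum is at most $n^{-4}$. At most $kn$ cells are refined, and no execution asks more than $n^2$ queries. So executions with a refinement that is not good contribute $O(1)$ to the expected cost. Assume now that all refinements are good.

Let $u\in X_s$, and let $w$ be the vertex at distance $c$ from $s$ on a shortest path to $u$. Then $d(u,w)=d(u,s)-c<d(u,S)$ and $d(u,S)\ge3$, so $u\in C_S(w)$. Hence $X_s$ is covered by the clusters of the vertices in $N_c(s)$. By (1), there are at most $D^c$ distinct such clusters. By (2) and (a), each has at most $|X|/p$ elements. Thus $|X_s|\le D^c|X|/p$, and by induction every cell of level $j$ has $|X|=O(n/p^j)$.

By (b), $|Z_1|\le\sigma+n^{1/3}$. Since $\sigma=\tilde O(p)$ and $\tau=\tilde O(p^2)$, refining a cell of level $j$ costs

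$$\tilde O\big(p^3n^{2/3}+p^3n^{1/3}\cdot n/p^j\big)$$

queries. There are $\tilde O(p^j)$ such cells, and $p^j\le n^{2/3}$. So all refinements together cost $\tilde O(p^3n^{4/3})$ queries. The final queries at level $k$ number $\tilde O(p^k(n/p^k)^2)=\tilde O(n^{4/3})$. As $p^3=n^{2/k}$ and $2/k<\varepsilon$, the theorem follows. ■

Before stating the dichotomy, we note that the eight families are independent of one another. The proof is in Appendix B.

**Lemma 11** *For $i\ne j$, the graph $F_j(4)$ is not an induced subgraph of any $F_i(t)$.*

**Theorem 12** *For every hereditary class $\mathcal H$ of connected hypergraphs, the following are equivalent.*

1. *$\mathcal H$ can be learned with $o(n^2)$ SP queries and success probability at least $2/3$.*
2. *For every $\varepsilon>0$, $\mathcal H$ can be learned without error with $O(n^{4/3+\varepsilon})$ expected SP queries.*
3. *For each $i\in\{1,\dots,8\}$, there is some $t$ such that $\mathcal H$ does not realize $F_i(t)$.*

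*If these statements fail, then the query complexity of $\mathcal H$ is $\Theta(n^2)$. None of the eight families can be omitted from statement 3.*

**Proof** Statement 2 implies statement 1 by Markov's inequality. If statement 3 fails, then Theorem 3 shows that the complexity is $\Theta(n^2)$, so statement 1 fails. If statement 3 holds, let $t$ be the largest of the eight values it provides. By heredity, all primal graphs of members of $\mathcal H$ are $t$-free, and Theorem 10 gives statement 2.

Finally, fix $i$. The connected induced subgraphs of the graphs $F_i(t)$, under all labelings, form a hereditary class that needs $\Omega(n^2)$ queries. By Lemma 11, this class realizes no $F_j(4)$ with $j\ne i$. ■

We give two applications. The first turns subquadratic learnability into a finite test. The second shows that, for bounded edge degree, the two-edge hyperpath of Fallat et al. (2024) is one of only two causes of hardness.

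**Corollary 13** *(i) Let $\mathcal F$ be a set of graphs with at most $s\ge1$ vertices each. The connected hypergraphs whose primal graphs have no induced subgraph in $\mathcal F$ can be learned with $o(n^2)$ expected SP queries if and only if each of $F_1(s+1),\dots,F_8(s+1)$ has an induced subgraph in $\mathcal F$.*

*(ii) Let $\mathcal H$ be a hereditary class in which every edge meets at most $\Delta$ other edges, where $\Delta$ is fixed. Then $\mathcal H$ requires $\Omega(n^2)$ SP queries if and only if it realizes all $F_1(t)$ or all $F_3(t)$.*

**Proof** (i) The indices $2,\dots,t$ play symmetric roles in $F_i(t)$. So any $s$ vertices of $F_i(t)$ induce a graph that also occurs as an induced subgraph of $F_i(s+1)$. Now apply Theorem 12.

(ii) Each vertex lies in at most $\Delta+1$ edges, so no primal graph has an induced star with $\Delta+2$ leaves. This excludes $F_2,F_4,F_7,F_8$ for large $t$. Vertices that lie in the same edges are twins, so the twin degree is at most $(\Delta+1)2^\Delta$. This excludes $F_5$ and $F_6$ for large $t$. ■

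## 7. Conclusions

For hereditary classes, the quadratic barrier for SP queries has exactly eight causes. Each of them hides either a single pair or a matching between two homogeneous sets. Once these are excluded, large edges and large degrees no longer prevent subquadratic learning, and hypertrees can be learned with $O(n\log n)$ queries.

We do not claim that the exponent $4/3$ is optimal. Graphs of any fixed maximum degree form a hereditary class on the easy side, so any improvement must apply to them too. The constants in our upper bounds come from Ramsey's theorem and grow rapidly with $t$, and their true dependence on $t$ is open.

It would also be of interest to classify classes that combine a hereditary condition with a lower bound on the diameter. The results of Fallat et al. (2024, 2025) show that, in such classes, surrounding vertices can make an obstruction harmless.

## References

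Paul Bastide and Carla Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979, 2025.

Antoni Buraczewski and Paweł Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

Victor Chepoi and Feodor Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21(6):761–766, 2000.

Guoli Ding, Bogdan Oporowski, James Oxley, and Dirk Vertigan. Unavoidable minors of large 3-connected binary matroids. *Journal of Combinatorial Theory, Series B*, 66(2):334–360, 1996.

Yon Dourisboure and Cyril Gavoille. Tree-decompositions with bags of small diameter. *Discrete Mathematics*, 307(16):2008–2029, 2007.

Ronald Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *Journal of the ACM*, 30(3):514–550, 1983.

Shaun M. Fallat, Valerii Maliuk, Seyed Ahmad Mojallal, and Sandra Zilles. Learning hypertrees from shortest path queries. In *Proceedings of the International Conference on Algorithmic Learning Theory (ALT)*, 2024.

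Shaun Fallat, Kamyar Khodamoradi, David Kirkpatrick, Valerii Maliuk, S. Ahmad Mojallal, and Sandra Zilles. Distance-based learning of hypertrees. arXiv:2511.22014, 2025.

Jotun J. Hein. An optimal algorithm to reconstruct trees from additive distance data. *Bulletin of Mathematical Biology*, 51(5):597–603, 1989.

Sampath Kannan, Claire Mathieu, and Hang Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 14(4), 2018.

Chirag Kaudan and Amir Nayyeri. Reconstructing bounded treelength graphs with linearithmic shortest path distance queries. arXiv:2603.10432, 2026.

Lev Reyzin and Nikhil Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In *Proceedings of the 18th International Conference on Algorithmic Learning Theory (ALT)*, pages 285–297, 2007.

Mikkel Thorup and Uri Zwick. Compact routing schemes. In *Proceedings of the 13th ACM Symposium on Parallel Algorithms and Architectures (SPAA)*, pages 1–10, 2001.

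## Appendix A. Overview of Notation

Table 2: Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | numbers of vertices and edges of the target |
| $G(H)$ | primal graph of $H$ |
| $N(v)$, $N_r(v)$ | neighbors of $v$; vertices within distance $r$ of $v$ |
| $F_i(t)$ | the obstructions of Table 1 |
| $D$ | bound on the twin degree of $t$-free graphs |
| $R$ | representatives in Algorithm 1 |
| $L_g$ | vertices at distance $g$ from the root |
| $(K,X)$ | a cell with core $K$ |
| $C_S(w)$ | cluster of $w$ with respect to the centers $S$ |

## Appendix B. Proof of Lemma 11

**Lemma 11** *For $i\ne j$, the graph $F_j(4)$ is not an induced subgraph of any $F_i(t)$.*

**Proof** For each $i$, we give a property that holds for all induced subgraphs of $F_i(t)$ and fails for $F_j(4)$ whenever $j\ne i$. A *claw* is $K_{1,3}$, and a *diamond* is $K_4$ minus an edge.

1. There is at most one non-adjacent pair. Every other $F_j(4)$ has several.
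2. Deleting a suitable vertex leaves at most one edge. This fails for every other $F_j(4)$.
3. There is no independent set of size three and no induced 4-cycle, and non-adjacent vertices have at most two common neighbors. The last condition excludes $j=1$, the second excludes $j=6$, and the first excludes the rest.
4. There is no cycle. Every other $F_j(4)$ contains one.
5. There is no induced diamond, 4-cycle or claw. The first condition excludes $j\in\{1,3\}$, the second excludes $j=6$, and the third excludes the rest.
6. There is no induced diamond and no independent set of size three. The first condition excludes $j\in\{1,3\}$, and the second excludes the rest.
7. The graph has a bipartition with at most one non-adjacent pair between the two sides. The graphs $F_4(4)$ and $F_8(4)$ have more such pairs, and the rest contain triangles.
8. There is no triangle, and at most four vertices have degree at least two. The graphs $F_4(4)$ and $F_7(4)$ have five and eight such vertices, respectively, and the rest contain triangles. ■
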